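# A stronger lower bound for branch and bound on the Steiner triple covering problems

Claude

*Autonomous unpublished manuscript*

Avis proved in 1980 that branch and bound, with branching on variables and fathoming by linear programming and dominance, creates at least $2^{\sqrt{2n/3}}$ partial solutions on the standard Steiner triple covering problem with $n=3^k\ge 27$ variables. For the same problems and algorithms we raise the bound to $2^{n^{0.684}}$, for all sufficiently large $n$. For the algorithms that do not use dominance we find the exact exponent: each creates $2^{n^{\lambda+o(1)}}$ partial solutions, where $n^{\lambda+o(1)}$ is the largest size of a cap in $\mathbb F_3^k$.

*Key words:* Set Covering, Branch and Bound, Dominance, Lower Bounds, Steiner Triple Systems, Cap Sets.

## 1. Introduction

The Steiner triple covering problems of Fulkerson, Nemhauser and Trotter [8] have long served as hard tests for integer programming codes. The problem with 243 variables was solved by Ostrowski et al. [14] with a method tailored to its symmetry. Avis [1] gave a theoretical reason for the difficulty. In a model due to Chvátal [4], which allows fathoming both by linear programming and by dominance, he showed that the problem with $n=3^k\ge27$ variables requires $2^{\sqrt{2n/3}}$ partial solutions. We know of no later improvement for these problems. The lower bounds of Dey, Dubey and Molinaro [6] and of Gläser and Pfetsch [9] allow more general branching, but they concern other instances and do not allow dominance.

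We show that for large $n$ the exponent $\sqrt{2n/3}$ can be replaced by $n^{0.684}$, with no change in the model (Theorem 1). We also show that no algorithm in the model creates more than $2^{n^{\lambda+o(1)}}$ partial solutions, and that every algorithm without dominance creates this many (Theorem 2 and its corollary). Here $\lambda$ is the exponent of the cap set problem, known to lie between $0.726$ and $0.923$. Whether dominance can lower the exponent below $\lambda$ remains open.

Avis's proof shows that nothing is fathomed in the first $\sqrt{2n/3}$ levels of the search tree. The square root arises because $q$ variables fixed at zero may force $\binom q2$ others to one. We instead follow a random path, whose zeros come from a part of the system that contains unusually few triples. Most of the work goes into choosing this part so that dominance cannot erase the choices made along the path. The sources of the tools are given where they are used.

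## 2. The problems

Let $\mathbb F=\mathbb F_3$, $V=\mathbb F^k$ and $n=3^k$. A *line* is a set of three distinct points with sum zero. The matrix $A_n$, defined recursively in [1], is the incidence matrix of lines against points of $V$. Indeed, the recursion declares three distinct points to be a triple exactly when, in each coordinate, they are all equal or all different. The problem is

$$w(A_n)=\min\Big\{\sum_{v\in V}x_v:\ \sum_{v\in\ell}x_v\ge1\text{ for every line }\ell,\quad x\in\{0,1\}^V\Big\}.\tag{1}$$

A *cap* is a set containing no line. Let $\alpha_k$ be the largest size of a cap in $\mathbb F^k$. Products of caps are caps, so

$$\lambda=\lim_k \tfrac1k\log_3\alpha_k=\sup_k \tfrac1k\log_3\alpha_k$$

exists. The proofs use the following facts.

(P1) Three points have sum zero if and only if they are equal or form a line. This condition is invariant under translation.

(P2) The zeros of the feasible solutions of (1) are exactly the caps, so $w(A_n)=n-\alpha_k$.

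(P3) $n^{\lambda-o(1)}\le\alpha_k\le n^\lambda$.

(P4) $0.726<\lambda<0.923$.

The lower bound in (P4) follows from $3^\lambda\ge2.2202$, due to Romera-Paredes et al. [15]. The upper bound follows from $3^\lambda<2.756$, due to Ellenberg and Gijswijt [7]. Lu [13] has recently obtained $3^\lambda>2.2304$, which we do not need.

## 3. Recursive algorithms

We restate the model of [1] in terms of points and lines. A *partial vector* fixes some variables at zero or one. We write $Z$ for its set of zeros and $F$ for its set of free points. A line is *uncovered* if it lies in $Z\cup F$.

A *recursive algorithm* keeps a feasible solution $x^*$, initially arbitrary, and a list of partial vectors, initially containing only the vector with $F=V$. It applies the following steps in any order until the list is empty.

1. *Branching and augmenting.* Replace a vector by its two children, obtained by fixing a free point $v$ at one and at zero. In the second child, also fix at one every point that is now the only free point of an uncovered line.
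2. *Bounding.* Delete a vector if the linear programming relaxation of (1), with its variables fixed, is infeasible or has value at least that of $x^*$.
3. *Dominating.* Let $x$ and $y$ be distinct vectors on the list with the same free points. Delete $x$ if $y$ has at least as many zeros as $x$ and every line uncovered in $y$ is uncovered in $x$.
4. *Improving.* If a vector has no uncovered line and has fewer ones than $x^*$, use it to replace $x^*$ and delete it.

Augmenting ensures that every uncovered line has at least two free points. In particular $Z$ is a cap. Moreover, giving the value $\frac12$ to all free variables solves the constraints of the relaxation at cost at most $n-|F|/2$. In Step 4 the set $F$ is a cap. By (P2), therefore,

$$|F|\le2\alpha_k\quad\text{for every vector deleted in Step 2 or Step 4.}\tag{2}$$

## 4. The main result

Entropy, written $H$, is taken to base 3. Put

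$$\eta=H\big(\tfrac7{12},\tfrac13,\tfrac1{12}\big)=0.80801\ldots,\qquad\theta=\frac{3\eta+1}5=0.68480\ldots.$$

**Theorem 1.** *Every recursive algorithm for (1) creates at least $2^{n^{\theta-o(1)}}$ partial vectors, where the $o(1)$ does not depend on the algorithm. In particular, it creates at least $2^{n^{0.684}}$ when $n=3^k$ is sufficiently large.*

Lemma 1 reduces the theorem to finding suitable weights on $V$. Lemmas 2 and 3 construct two large sets whose sums reach many points, while most points have few representations. Lemma 4 supplies a small family of linear maps along which to pull these sets back. Lemma 5 keeps the resulting copies from interfering with one another.

### 4.1. A random path

A set $F$ *guards* a point $v$ if some line through $v$ has its other two points in $F$. For a function $p$ on $V$, write $p(S)=\sum_{v\in S}p(v)$. The next argument is a form of bottleneck counting, in the spirit of Haken [11].

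**Lemma 1.** *Let $s$ be a positive integer and let $p:V\to[0,\frac14]$. Call $F\subseteq V$ heavy if $p(V\setminus F)\le10s$. Suppose that*

*(a) the sum of $p(x)p(y)p(z)$ over all lines $\{x,y,z\}$ is at most $s$;*

*(b) every heavy set has more than $2\alpha_k$ points;*

*(c) every heavy set guards all but at most $s$ points of $V$.*

*Then every recursive algorithm creates at least $2^s$ partial vectors. If Step 3 is never used, (c) may be omitted.*

**Proof.** Fix a run of the algorithm. Form a random set $R$ by including each point $v$ independently with probability $p(v)$. Starting at the initial vector, move as follows. If the current vector is branched on $v$, go to the zero child if $v\in R$, and to the other child if not. If it is deleted in Step 3, go to the vector that dominates it. Stop after the $2s$-th move to a zero child, or on reaching a vector deleted in Step 2 or 4.

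Every move leads to a vector that leaves the list later, so the path is finite. Along it $F$ never grows and $|Z|$ never decreases.

Call a zero *active* if it lies on an uncovered line. We claim that all active zeros along the path belong to $R$. Branching preserves this, since it uncovers no line and any new zero is in $R$. Suppose that we move from $x$ to a dominating vector $y$. An active zero of $y$ lies on a line that is also uncovered in $x$, and it is not free in $x$. It is therefore an active zero of $x$, which proves the claim.

Let $Q$ be the set of points branched on along the path, and let $\Gamma$ be the set of points guarded by $R$. A point fixed by augmenting lies on a line with the new zero and a previously active zero. Hence the last vector satisfies $V\setminus F\subseteq Q\cup\Gamma$.

The event $v\in Q$ is determined by $R\setminus\{v\}$, so $\mathbb E\,p(Q)=\mathbb E|Q\cap R|\le2s$. By (a), $\mathbb E\,p(\Gamma)\le3s$. With probability at least $\frac12$, then, the last set $F$ is heavy.

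In that event, (b) and (2) show that the path made $2s$ moves to zero children, so $|Z|\ge2s$. A zero guarded by $F$ is active, so by (c) at least $s$ zeros are active. For a fixed vector with at least $s$ active zeros, the probability that they all lie in $R$ is at most $4^{-s}$. The run thus contains at least $4^s/2\ge2^s$ vectors.

If Step 3 is never used, then $Z\subseteq R$ throughout, and we count all zeros instead of the active ones. ∎

### 4.2. Large sets with few representations

A *splitting* of $\mathbb F^t$ is a pair of cost functions $\omega_1,\omega_2:\mathbb F^t\to\mathbb R$ such that every $c$ has a unique representation $c=z_1+z_2$ minimizing $\omega_1(z_1)+\omega_2(z_2)$. We denote its terms by $\phi_1(c)$ and $\phi_2(c)$.

The next proof adapts two devices used by Coppersmith and Winograd [5] and by Kleinberg, Sawin and Speyer [12]: digit sums exclude carries, and a random linear hash selects among representations. The cosine plays the part of convexity in Behrend's construction [2]. Pulling a cap back along a random map is also a known device; see, for example, [13, Lemma 2.1].

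**Lemma 2.** *As $t\to\infty$ through multiples of 1000, there are splittings of $\mathbb F^t$ and caps $B_1,B_2\subseteq\mathbb F^t$ such that, for uniformly random $c$ and $i=1,2$,*

$$H(\phi_i(c))=\theta t+o(t),\qquad\Pr\big(\phi_i(c)\notin B_i\big)=o(1).$$

**Proof.** Put $u=3t/5$. The *head* $\bar z$ of $z\in\mathbb F^t$ consists of its first $u$ coordinates, regarded as an integer vector in $\{0,1,2\}^u$. Its digit sum is $|\bar z|$. We use repeatedly that a sum of pairwise independent indicators has variance at most its mean.

*Counting words.* Define a distribution $\pi$ on pairs of digits by

$$\pi_{00}=\tfrac13,\qquad\pi_{01}=\pi_{10}=\pi_{11}=\tfrac16,\qquad\pi_{02}=\pi_{20}=\tfrac1{12}.$$

Both marginals are $(\frac7{12},\frac13,\frac1{12})$, and the integer sum of the two digits is uniform on $\{0,1,2\}$. Let $P\subseteq\{0,1,2\}^u$ consist of the words whose digit frequencies are within $u^{-1/4}$ of this marginal. Then $|P|=3^{\eta u+o(t)}$.

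Call a word in $\{0,1,2\}^u$ *balanced* if its digit frequencies are within $u^{-1/3}$ of $\frac13$. All but a fraction $o(1)$ of the words are balanced. We need three estimates, for large $t$.

(i) Every balanced word is an integer sum $a+b$, with $a,b\in P$, in at least $\Delta$ ways, where $\Delta=3^{(H(\pi)-1)u+o(t)}$.

(ii) For each $a\in P$, at most $3^{(H(\pi)-\eta)u+o(t)}$ words $b\in P$ make the integer sum $a+b$ a balanced word.

(iii) For each $a\in P$, at most $3^{0.547u}$ pairs $(a',a'')\in P^2$ satisfy $a+a'+a''\equiv0\pmod3$.

For (i), split the occurrences of each digit in the proportions given by $\pi$, up to rounding, and estimate the multinomial coefficients. For (ii), the digit frequencies of $a$, $b$ and $a+b$ determine in turn the frequencies of the pairs $00,20,02,11,10,01$. These are therefore $\pi+o(1)$, and the same estimate applies.

For (iii), give the digits $0,1,2$ the weights $2^{-1/3},4^{-1/3},\frac1{12}$, and weight tuples by multiplication. The nine triples of digits with sum zero modulo 3 have total weight

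$$\tfrac12+\tfrac14+\tfrac1{1728}+\tfrac6{24}=\tfrac{1729}{1728}.$$

Each element of $P^3$ has weight $384^{-u/4+o(t)}$. So the congruence has at most

$$\big(384^{1/4}\cdot\tfrac{1729}{1728}\big)^{u+o(t)}\le3^{1.3547u}$$

solutions in $P^3$. Each of the $3^{\eta u+o(t)}$ rearrangements of $a$ is the first term of equally many solutions. Since $1.3547-\eta<0.547$, (iii) follows.

*The caps and the costs.* Since $529/729<0.726<\lambda$, there is a cap $C\subseteq\mathbb F^{0.729t}$ of density exactly $\beta=3^{-t/5}$. Let $M_1,M_2:\mathbb F^t\to\mathbb F^{0.729t}$ be independent, uniformly random affine maps. Put $S=P\times\mathbb F^{2t/5}$, so that $\beta|S|=3^{\theta t+o(t)}$.

Let $B_i$ consist of the points $z\in S$ such that $M_iz\in C$ and $M_i$ is nonconstant on every line of $S$ through $z$. A line in $B_i$ would map to a line in $C$, so $B_i$ is a cap. By (iii), at most $3^{0.7282t}$ lines of $S$ pass through $z$. The value $M_iz$ is independent of the linear part of $M_i$, so

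$$\Pr(z\notin B_i\mid M_iz\in C)\le3^{-0.0008t}\qquad(z\in S).\tag{3}$$

Independently, choose uniform $g\in(\mathbb R/\mathbb Z)^u$ and $g_1,g_2\in\mathbb R/\mathbb Z$. Put $f_i(a)=g_i+g\cdot a$, and define

$$\omega_i(z)=\begin{cases}2|\bar z|-\cos\big(2\pi f_i(\bar z)\big),&z\in B_i,\\ 10t,&z\notin B_i.\end{cases}$$

Let $\rho=t/\Delta$, and let $\|\cdot\|$ denote distance to the nearest integer. Call $(z_1,z_2)\in S^2$ *linked* if

- the integer sum $\bar z_1+\bar z_2$ is a balanced word,
- $\|f_1(\bar z_1)-f_2(\bar z_2)\|\le2\rho$, and
- $M_1z_1\in C$ and $M_2z_2\in C$.

Call $c$ *good* if each of its cheapest representations is a linked pair in $B_1\times B_2$.

*Most points are good.* Fix $c$ with a balanced head. Almost surely $g_1+g_2+g\cdot\bar c$ has a representative $\gamma\in(-\frac12,\frac12)$. For $a,b\in P$ with integer sum $\bar c$, write

$$f_1(a)=\gamma/2+x(a),\qquad f_2(b)=\gamma/2-x(a).$$

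A representation of $c$ in $B_1\times B_2$ with heads $a,b$ costs

$$2|\bar c|-2\cos(\pi\gamma)\cos(2\pi x(a)).$$

This is at most $2|\bar c|+2$, and it increases strictly with $\|x(a)\|$. A representation in $B_1\times B_2$ whose heads do not have integer sum $\bar c$ has digit sum at least $|\bar c|+3$, and so costs at least $2|\bar c|+4$. Any representation outside $B_1\times B_2$ costs at least $10t-1$. Hence $c$ is good as soon as it has a representation of the first kind with $\|x(a)\|\le\rho$.

The number $\gamma$ is independent of $(g,g_1)$, so the values $x(a)$ are uniform and pairwise independent. By (i) and Chebyshev's inequality, with probability $1-o(1)$ at least $t$ pairs $(a,b)$ have $\|x(a)\|\le\rho$. Fix $t$ of them. They extend to $t3^{2t/5}=t/\beta^2$ representations $c=z_1+z_2$.

For these representations, the events that both $M_1z_1$ and $M_2z_2$ lie in $C$ are pairwise independent, each of probability $\beta^2$. With probability $1-o(1)$ at least one occurs. By (3), the expected number that occur with $(z_1,z_2)\notin B_1\times B_2$ is $o(1)$. So $c$ is good with probability $1-o(1)$, uniformly in $c$.

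*The entropy.* Fix $z_1\in S$. Let $I$ be the number of heads $\bar z_2\in P$ satisfying the first two conditions for a linked pair. It is a sum of pairwise independent indicators, with mean at most $3^{(1-\eta)u+o(t)}$ by (ii). Given these heads, the number of points $z_2$ that have one of them and satisfy $M_2z_2\in C$ is another such sum, with mean $3^{t/5}I$. As $(1-\eta)u+t/5=(1-\theta)t$, its second moment is at most $3^{2(1-\theta)t+o(t)}$.

The event $M_1z_1\in C$ is independent of these counts. So the expected number of triples $(z_1,z_2,z_2')$ with both $(z_1,z_2)$ and $(z_1,z_2')$ linked is at most

$$\beta|S|\,3^{2(1-\theta)t+o(t)}=3^{(2-\theta)t+o(t)}.\tag{4}$$

The same holds with the two sides exchanged.

By Markov's inequality we can fix the random choices so that a fraction $1-o(1)$ of the points are good, both counts of triples obey the bound (4), and $|B_i|\le3^{\theta t+o(t)}$. A sufficiently small generic perturbation of the costs selects one of the cheapest representations of each point, and so gives a splitting.

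By (4), two independent uniform good points have the same image under $\phi_i$ with probability at most $3^{-\theta t+o(t)}$. Entropy is at least minus the logarithm of the collision probability. Conditioning on whether $c$ is good therefore gives $H(\phi_i(c))\ge\theta t-o(t)$. The reverse inequality holds because $\phi_i(c)\in B_i$ with probability $1-o(1)$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there are $\delta>0$ and an integer $l_0$ with the following property. For all large multiples $l$ of $l_0$ there are sets $X,D_1,D_2\subseteq\mathbb F^l$ and surjections $\phi_i:X\to D_i$, with $\phi_1(c)+\phi_2(c)=c$, such that*

*(a) $|X|\ge3^l/l^{O(1)}$, $\ 3^{(\theta-\varepsilon)l}\le|D_i|\le3^{(\theta+\varepsilon)l}$, and the fibres of $\phi_i$ have equal size;*

*(b) for each $a\in D_i$, at most $3^{\varepsilon l}$ pairs in $D_i^2$ have sum $-a$;*

*(c) apart from at most $3^{(1-\delta)l}$ exceptional points, each point of $\mathbb F^l$ is the sum of at most $3^{\varepsilon l}$ pairs in $D_1\times D_2$.*

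**Proof.** Fix a splitting from Lemma 2 with $t\ge2/\varepsilon$, $|H(\phi_i(c))/t-\theta|<\varepsilon$ and $\Pr(\phi_i(c)\notin B_i)\le\varepsilon/6$. Let $l_0=t3^t$, and view $\mathbb F^l$ as the words of length $m=l/t$ over the alphabet $\mathbb F^t$. Call two words *close* if they differ in at most $\varepsilon m/2$ positions. At most $2^m3^{\varepsilon l/2}\le3^{\varepsilon l}$ words are close to a given one.

Let $X$ consist of the words in which all letters occur equally often. Apply $\phi_i$ letter by letter, and let $D_i=\phi_i(X)$. Permutations of the positions act transitively on $X$ and on $D_i$, and commute with $\phi_i$. Together with Stirling's formula, this gives (a).

Three words of $D_i$ with sum zero agree wherever all three letters lie in the cap $B_i$. They are therefore close, which gives (b).

For (c), let $\omega^*(c)$ be the least cost of a representation of the letter $c$, and let $\mu$ be its average over all letters. Choose $\kappa>0$ so that every other representation of $c$ costs at least $\omega^*(c)+\kappa$. Every pair in $D_1\times D_2$ has total cost exactly $\mu m$. Thus, if a word $(c_1,\dots,c_m)$ satisfies

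$$\sum_j\omega^*(c_j)\ge\mu m-\kappa\varepsilon m/2,$$

then each of its representations in $D_1\times D_2$ has first term close to $(\phi_1(c_1),\dots,\phi_1(c_m))$. By Hoeffding's inequality, only an exponentially small fraction of the words violate this condition. ∎

### 4.3. A small family of linear maps

We use the following theorem of Guruswami, Umans and Vadhan [10, Theorem 3.3]. Let $\psi$ be an irreducible polynomial of degree $a$ over $\mathbb F_q$, and let $b,m$ be positive integers. For a polynomial $f$ of degree less than $a$ and $y\in\mathbb F_q$, put

$$E_y(f)=\big((f^{b^i}\bmod\psi)(y)\big)_{0\le i<m}.$$

Then every set $S$ of at most $b^m$ such polynomials satisfies

$$\sum_{y\in\mathbb F_q}|E_y(S)|\ge\big(q-(a-1)(b-1)m\big)|S|.\tag{5}$$

As Cheraghchi [3] observed, $E_y$ is linear over the prime field when $b$ is a power of the characteristic. We apply these maps repeatedly with independent choices of $y$, as Wigderson and Zuckerman [17] did with extractors.

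**Lemma 4.** *Fix $r$, and let $l\to\infty$ with $rl\le d=O(l)$. There is a family $\mathcal L$ of $3^{O(\sqrt l)}$ linear surjections $L=(L_1,\dots,L_r):\mathbb F^d\to(\mathbb F^l)^r$ with the following property.*

*For $i=1,2$, let $N_i\ge1$ and let $\Phi_i$ be a function on $\mathbb F^l$ whose fibres have size at most $3^l/N_i$. Let $Y\subseteq\mathbb F^d$ satisfy $|Y|\ge3^l\max_iN_i^r$. Then there are $L\in\mathcal L$ and $Y'\subseteq Y$, with $|Y'|\ge|Y|/2$, such that for $i=1,2$ the map*

$$y\mapsto\big(\Phi_i(L_1y),\dots,\Phi_i(L_ry)\big)$$

*has fibres of size at most $3^{o(l)}|Y|/N_i^r$ on $Y'$.*

**Proof.** In (5) take $q=3^c$ with $c=\lceil\sqrt l\,\rceil$, and

$$a=\lceil d/c\rceil,\qquad m=\lfloor l/c\rfloor,\qquad b=3^{c-\lceil\sqrt c\,\rceil}.$$

Then $abm=o(q)$, and $M=b^m$ satisfies $3^{l-o(l)}\le M\le3^l$. Pad inputs and outputs with zeros, and choose $y$ uniformly. This gives a random linear map $E:\mathbb F^d\to\mathbb F^l$, with at most $q$ possible values, such that

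$$\mathbb E|E(S)|\ge(1-o(1))|S|\qquad\text{whenever }|S|\le M.\tag{6}$$

Put $\Xi=2\cdot3^l/M=3^{o(l)}$, and let $E_1,\dots,E_r$ be independent copies of $E$.

Define $L_1,\dots,L_r$ in turn. The common kernel $U$ of $L_1,\dots,L_{j-1}$ has dimension at least $l$. Keep a maximal set of coordinates of $E_j$ that are linearly independent on $U$. Replace the other coordinates, by a fixed rule, to obtain a map $L_j$ with $L_j(U)=\mathbb F^l$. The at most $q^r$ resulting maps $L$ are surjective, and they form $\mathcal L$.

Applying (6) to $M$ points of $U$ shows that $|E_j(U)|\ge M/2$ with probability $1-o(1)$. In that case at most $\log_3\Xi$ coordinates are replaced, so each fibre of $L_j$ meets at most $\Xi$ fibres of $E_j$.

Now fix $i$. We discard points of $Y$ in $r$ rounds. Before round $j$, divide the survivors into classes according to $\Phi_i(L_1y),\dots,\Phi_i(L_{j-1}y)$. Assume inductively that each class has size at most

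$$W=(\Xi^2/N_i)^{j-1}|Y|,$$

and note that $W\ge M$. Cut each class into at most $2W/M$ pieces of size at most $M$. In each piece, keep one point for each value taken by $E_j$. If $|E_j(U)|<M/2$, discard everything.

The pieces are independent of $E_j$, so by (6) the expected loss is $o(|Y|)$. Each new class has size at most

$$\frac{2W}M\cdot\Xi\cdot\frac{3^l}{N_i}=\frac{\Xi^2W}{N_i},$$

which continues the induction. Finally, let $Y'$ consist of the points that survive for both $i=1$ and $i=2$. Its expected size is $(1-o(1))|Y|$, so some outcome has $|Y'|\ge|Y|/2$. ∎

### 4.4. Separating the copies

A *label* is a pair $(j,i)$ with $0\le j\le K$ and $i\in\{1,2\}$. The labels $(j,1)$ and $(j,2)$ are *partners*. The next lemma excludes different kinds of unwanted sums in different coordinates, an idea found in the constructions of Haight and Ruzsa; see [16].

**Lemma 5.** *Suppose that $(2K+2)^3(11/12)^h<1$. Then there are sets $T_a\subseteq\mathbb F^h$, one for each label, such that $T_{j,1}+T_{j,2}=\mathbb F^h$ for every $j$, and $0\in T_a+T_b+T_c$ only if $a=b=c$ or two of $a,b,c$ are partners.*

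**Proof.** Each $T_a$ will be a product of $h$ subsets of $\mathbb F$. Independently for each $j$ and each coordinate, choose one of the two partners at random. Give it a random singleton as its factor, and give the other partner the factor $\mathbb F$. Then $T_{j,1}+T_{j,2}=\mathbb F^h$.

Consider three labels that are not all equal and include no partners. In a given coordinate, their factors are all singletons with probability at least $\frac18$. Given this, the three values have nonzero sum with probability $\frac23$. So $0\in T_a+T_b+T_c$ with probability at most $(11/12)^h$, and a union bound finishes the proof. ∎

### 4.5. Proof of Theorem 1

Fix $0<\varepsilon<0.01$ and an integer $r>1/\varepsilon$, and take $\delta,l_0$ from Lemma 3. Asymptotic notation refers to $k\to\infty$, and constants may depend on $\varepsilon$ and $r$. Let $h=\lceil k^{2/3}\rceil$. Let $l$ be the largest multiple of $l_0$ with $h+(1+11\varepsilon)rl\le k$. Put

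$$d=k-h,\qquad e=d-rl,\qquad\nu=3^{rl}.$$

Then $V=\mathbb F^h\times\mathbb F^d$, and

$$3^h=\nu^{o(1)},\qquad3^e=\nu^{11\varepsilon+o(1)},\qquad n=\nu^{1+11\varepsilon+o(1)}.$$

We shall apply Lemma 1 with $s=\lceil\nu^{\theta+2\varepsilon}\rceil$.

*The sets.* Take $X,D_i,\phi_i$ from Lemma 3. Choosing translates at random gives a set $\Sigma$ of size $l^{O(1)}$ with $X+\Sigma=\mathbb F^l$. For each $z\in\mathbb F^l$ choose $\tau(z)\in\Sigma$ with $z-\tau(z)\in X$, and put $\Phi_i(z)=\phi_i(z-\tau(z))$. Then

$$z=\Phi_1(z)+\Phi_2(z)+\tau(z).\tag{7}$$

The fibres of $\Phi_i$ have size at most $3^l/N_i$, where $N_i=|D_i|/|\Sigma|$.

Take $\mathcal L$ from Lemma 4, and number the pairs $(L,\tau)\in\mathcal L\times\Sigma^r$ by $j=1,\dots,K$. Since $K=3^{O(\sqrt k)}$, Lemma 5 supplies sets $T_a\subseteq\mathbb F^h$. For a vector $\zeta\in\mathbb F^d$ to be chosen, define

$$G_{j,1}=\zeta+L^{-1}(D_1^r),\qquad G_{j,2}=-\zeta+L^{-1}(D_2^r+\tau),\qquad G_{0,1}=\zeta+(C_0\times\mathbb F^e),$$

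where $C_0$ is a largest cap in $\mathbb F^{rl}$. The label $(0,2)$ is not used. Each $G_a$ has at least $\nu^{\theta-\varepsilon}3^e$ points.

Call $v\in\mathbb F^d$ *bad* if, for some $(L,\tau)$, one of the $r$ blocks of $-Lv-\tau$ is exceptional in the sense of Lemma 3(c). The bad set does not depend on $\zeta$, and its density is at most $Kr3^{-\delta l}=\nu^{-\Omega(1)}$. Averaging over $\zeta$, we can arrange that in every one of the $2K+1$ sets $G_a$ the fraction of bad points is at most $\nu^{-\Omega(1)}$.

*The weights.* A *sheet* with label $a$ is a set $\{\xi\}\times G_a$ with $\xi\in T_a$. There are $\nu^{o(1)}$ sheets. Put $\sigma=\nu^{\theta+3\varepsilon}$. Each sheet contributes the weight $\sigma/|G_a|$ to each of its points $(\xi,v)$ for which $v$ is not bad. Let $p$ be the sum of these contributions.

Each contribution is at most $\nu^{4\varepsilon}3^{-e}=\nu^{-7\varepsilon+o(1)}$, so $p\le\frac14$ for large $k$. Also $10s/\sigma=O(\nu^{-\varepsilon})$. Hence

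$$\text{a heavy set misses at most a fraction }\nu^{-\Omega(1)}\text{ of each sheet.}\tag{8}$$

*Condition (a).* Expand $p$ into the contributions of the sheets, and consider three sheets from which three points with sum zero can be chosen. By Lemma 5, either their labels are all equal, or we can order the sheets so that the second and third labels are partners.

In both cases, a point $(\xi,v)$ of the first sheet with $v$ not bad has at most $\nu^\varepsilon3^e$ completions to a zero sum in the other two sheets. For partners this follows from Lemma 3(c). For equal labels it follows from (P1), together with Lemma 3(b) or the fact that $C_0$ is a cap. The three sheets therefore contribute at most

$$\sigma\cdot\nu^\varepsilon3^e\cdot(\nu^{4\varepsilon}3^{-e})^2=\nu^{\theta+\varepsilon+o(1)}.$$

There are $\nu^{o(1)}$ triples of sheets, so the total is at most $s$.

*Condition (b).* By (8), a heavy set contains at least half of a sheet with label $(0,1)$. It thus has at least $\frac12\alpha_{rl}3^e=\nu^{\lambda+11\varepsilon+o(1)}$ points. On the other hand, $\alpha_k\le n^\lambda=\nu^{\lambda+11\varepsilon\lambda+o(1)}$. Since $\lambda<1$, (b) follows.

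*Condition (c).* Suppose that a heavy set $F$ leaves more than $s$ points unguarded. Then for some $\xi\in\mathbb F^h$ the set

$$Y=\{y\in\mathbb F^d:(\xi,-y)\text{ is not guarded by }F\}$$

has more than $s/3^h$ points. As $1/r<\varepsilon$, for large $k$ we have

$$|Y|\ge\nu^{\theta+\varepsilon+1/r}\ge3^l\max_iN_i^r.$$

Take $L$ and $Y'$ from Lemma 4. For $i=1,2$, the map

$$a_i(y)=\big(\Phi_i(L_1y),\dots,\Phi_i(L_ry)\big)\in D_i^r$$

has fibres of size at most $\nu^{o(1)}|Y|/|D_i|^r$ on $Y'$. There is a subset $Y''\subseteq Y'$, of size at least $\nu^{-o(1)}|Y|$, on which $(\tau(L_1y),\dots,\tau(L_ry))$ has a constant value $\tau$. Let $j$ be the number of $(L,\tau)$, and choose $\xi_i\in T_{j,i}$ with $\xi_1+\xi_2=-\xi$.

The sheet $\{\xi_i\}\times G_{j,i}$ is a disjoint union of $|D_i|^r$ cosets of $\{0\}\times\ker L$, indexed by $D_i^r$. Call such a coset *thin* if $F$ misses at least a third of it. By (8), at most a fraction $\nu^{-\Omega(1)}$ of the cosets are thin. By the bound on the fibres, $a_i(y)$ indexes a thin coset for at most $\nu^{-\Omega(1)}|Y|$ points $y\in Y'$. So for some $y\in Y''$ neither $a_1(y)$ nor $a_2(y)$ indexes a thin coset.

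By (7), $Ly=a_1(y)+a_2(y)+\tau$. The equation $v_1+v_2=y$ therefore matches the $3^e$ points $(\xi_1,v_1)$ of the first coset with the $3^e$ points $(\xi_2,v_2)$ of the second. More than $3^{e-1}$ of the matched pairs have both points in $F$, and at most one pair consists of two equal points. Any other pair forms a line with $(\xi,-y)$. Thus $F$ guards $(\xi,-y)$, contrary to $y\in Y$.

Lemma 1 now gives at least $2^s$ partial vectors, and $s\ge n^{\theta/(1+11\varepsilon)}$ for large $k$. The weights do not depend on the algorithm and $\varepsilon$ is arbitrary, so the theorem follows. ∎

## 5. An upper bound

The size of the largest cap limits how far Theorem 1 can be improved.

**Theorem 2.** *Every recursive algorithm for (1) creates at most $2(n+1)^{\alpha_k}=2^{n^{\lambda+o(1)}}$ partial vectors.*

**Proof.** The vectors created form a binary tree under Step 1. Two distinct leaves have different sets of zeros, since they disagree on the variable branched on at their last common ancestor. Each set of zeros is a cap, and there are at most $(n+1)^{\alpha_k}$ caps. The tree has fewer than twice as many nodes as leaves. ∎

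By (P4), no lower bound of the form $2^{\Omega(n)}$ holds for these problems. Without dominance, the exponent in Theorem 2 is exact, whatever the branching rule.

**Corollary.** *Every recursive algorithm for (1) that never uses Step 3 creates $2^{n^{\lambda+o(1)}}$ partial vectors.*

**Proof.** Only the lower bound remains. Fix $0<\varepsilon<1$, let $k$ be large, and put $e=\lceil\varepsilon k\rceil$. Let $C$ be a largest cap in $\mathbb F^{k-e}$. Put $p=3^{-e}$ on $C\times\mathbb F^e$ and $p=0$ elsewhere, and let $s=\lfloor|C|/20\rfloor$.

Every line in $C\times\mathbb F^e$ lies in a single set $\{c\}\times\mathbb F^e$. So the sum in Lemma 1(a) is at most $|C|3^{2e}3^{-3e}\le s$. A heavy set contains at least half of $C\times\mathbb F^e$, and so has at least $n^{\lambda(1-\varepsilon)+\varepsilon-o(1)}>2\alpha_k$ points. Lemma 1 gives at least $2^s$ partial vectors, where $s=n^{\lambda(1-\varepsilon)-o(1)}$. Since $\varepsilon$ is arbitrary, the result follows. ∎
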